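\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\IDS}{\pi^{\mathrm{IDS}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Is a Bit Enough?\\ Near-Optimality of Shannon Information for Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-directed sampling (IDS) has a better regret bound with Tsallis entropy than with Shannon entropy, yet the two versions perform alike in experiments. We prove that in Beta-Bernoulli bandits no information measure, and no other policy, improves on Shannon-IDS by more than a constant factor. This holds for every number of arms $K$ and every horizon $T$. Under the uniform prior, the Bayesian regrets of Shannon-IDS and of the Bayes-optimal policy are both of order $\min\{\sqrt T,\,K\log T/\log K+\log^2T\}$. For arbitrary independent log-concave priors, we prove a bound of order $\sqrt{KT}+K\log\log K$, removing the logarithmic factor from the known guarantee.
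\end{abstract}

\section{Introduction}

An agent facing $K$ independent Bernoulli arms must decide, in each of $T$ rounds, how much reward to give up for information. Information-directed sampling \cite{rvr18} decides by minimizing the \emph{information ratio}, squared expected regret divided by information gain. When information is measured by Shannon entropy, its Bayesian regret is at most $\sqrt{KT\log(K)/2}$. With $1/2$-Tsallis entropy, the bound is $\sqrt{2KT}$ \cite{ls19}.

Devraj, Van Roy and Xu \cite{dvx} asked whether a change of information measure improves the agent or only the bound. They showed that no uniform bound on the Shannon information ratio can remove the logarithm. In their simulations, however, the two agents were nearly indistinguishable, and both outperformed Thompson sampling. They left open whether Shannon-IDS has regret of order $\sqrt{KT}$.

We obtain the following answers.
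\begin{enumerate}
\item Suppose the arms have a common $\mathrm{Beta}(\alpha,\beta)$ prior with $\alpha,\beta\ge1$. Then Shannon-IDS is \emph{Bayes optimal up to a constant factor, simultaneously for all $K$ and $T$}, although it is not told $T$ and has no tuning parameter (Theorem~\ref{t:beta}). We determine the order of this regret. Thompson sampling can lose a factor polynomial in $K$.
\item For independent log-concave priors, which may differ across arms and depend on $K$ and $T$, its regret is $O(\sqrt{KT}+K\log\log K)$ (Theorem~\ref{t:lc}).
\item On the needle-in-a-haystack instances simulated in \cite{dvx}, its regret is at most $\sqrt{8KT}$ (Proposition~\ref{t:needle}).
\end{enumerate}
The constants in (i) and (ii) are large, and we have not optimized them. We make no claim for arbitrary priors.

\subsection*{Literature Review}

The information ratio was introduced by Russo and Van Roy \cite{rvr16,rvr18}, extended to general potentials in \cite{ls19}, and related to mirror descent in \cite{zl19,lg21}. A frequentist version of IDS with a redesigned information gain is asymptotically optimal \cite{klvs}. Bayesian IDS has been compared with the optimal policy in two-state bandits \cite{hnc} and, with information about the parameter, in Gaussian linear bandits whose horizon is proportional to the dimension \cite{szb}.

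For fixed $K$, Lai \cite{lai} showed that the optimal Bayesian regret grows as $\log^2T$. Finite-time bounds of this type for an upper confidence algorithm appear in \cite{ats}. With infinitely many arms and a uniform prior, the optimal order is $\sqrt T$ \cite{berry,bp}. Bayati et al.\ \cite{bay} treat finitely many arms up to logarithmic factors, using subsampling when $K$ is large. Satisficing \cite{sat} handles large action sets by changing the learning target. In our setting IDS needs neither device. We know of no earlier proof that a standard bandit algorithm is within a constant factor of Bayes optimal uniformly in $K$ and $T$.

\section{Problem Formulation}

There are $K\ge2$ arms, with random means $\mu_a$ drawn from a known prior. Given the means, pulls of arm $a$ yield independent $\mathrm{Bernoulli}(\mu_a)$ rewards. We call a zero reward a \emph{failure} and work with the failure probabilities
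\[
x_a=1-\mu_a,\qquad X=\min_a x_a,\qquad X_{-a}=\min_{c\ne a}x_c .
\]
The optimal arm $A_*$ satisfies $x_{A_*}=X$.

\subsection{Policy and Bayesian Regret}

A policy $\pi$ draws $A_t$ from a distribution determined by the history $H_t$. Its Bayesian regret is
\[
\Reg(T,\pi)=\E\sum_{t=0}^{T-1}(x_{A_t}-X).
\]

\subsection{Notations and Definitions}

We write $\Pr_t,\E_t$ for conditioning on $H_t$, and suppress $t$ in the posterior quantities
\[
p_a=\Pr_t(A_*=a),\qquad \ell_a=\E_tx_a,\qquad L=\E_tX,\qquad \Delta_a=\ell_a-L .
\]
Let $b$ be a \emph{greedy} arm, one that minimizes $\ell_a$. Put $\ell=\ell_b$ and $\delta=\Delta_b=\ell-L$.

The relative entropy between Bernoulli distributions is $\kl(u,v)$. We write $U\lesssim V$ if $U\le CV$, and $U\asymp V$ if also $V\lesssim U$. The constant $C$ is absolute, except in Section~\ref{s:beta} and its appendices, where it may depend on $(\alpha,\beta)$.

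\subsection{Information Ratio and Information Directed Sampling}

The mutual information between $A_*$ and the next reward of arm $a$ is
\[
g_a=\sum_c p_c\,\kl\big(\E_t[x_a\mid A_*=c],\,\ell_a\big).
\]
For a distribution $\pi$ on arms, let $\Delta(\pi)=\sum_a\pi(a)\Delta_a$ and $g(\pi)=\sum_a\pi(a)g_a$. Shannon-IDS, denoted $\IDS$, samples from any minimizer of $\Delta(\pi)^2/g(\pi)$, where $0/0=0$. The minimum value is denoted $\Gamma$.

\section{Information Ratio and Bayesian Regret}

The standard bound rests on two facts \cite{rvr16,rvr18}:
\begin{equation}\label{e:std}
\Gamma\le K/2,\qquad \E\sum_t g_{A_t}\le\log K .
\end{equation}
We also use the optimality conditions of the minimization. When $\delta>0$, let $\rho=\max_a g_a/\Delta_a$, and call arm $a$ \emph{exploratory} if $g_a/\Delta_a\ge\rho/4$.

\begin{lemma}\label{t:kkt}
If $\delta>0$, the distribution $\pi$ chosen by IDS has the following properties.
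\begin{enumerate}
\item $\Delta(\pi)\le2\delta$, and $\Gamma g_a\le\min\{\Delta_a^2,\,4\delta\Delta_a\}$ for every $a$.
\item If $\Delta_c\le\Delta_a$ and $g_c/\Delta_c>g_a/\Delta_a$ for some $c$, then $\pi(a)=0$.
\item $\Delta(\pi)\le3\sum_{a\ \mathrm{exploratory}}\pi(a)\Delta_a$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{a:kkt}. The first inequality and this use of first-order conditions are known; see \cite{klvs,lg21}.

\section{A Didactic Example}

In the first experiment of \cite{dvx}, one unknown arm has mean $1/2+1/(2K)$ and the others have mean $1/2$. The optimal mean is therefore known, and this alone removes the logarithm.

\begin{proposition}\label{t:needle}
If $X$ is deterministic and all means lie in $[1/4,3/4]$, then $\Reg(T,\IDS)\le\sqrt{8KT}$. The arms need not be independent.
\end{proposition}
\begin{proof}
Pinsker's inequality gives $g_c\ge2p_c\Delta_c^2$, so $\Gamma\le1/(2p_c)$ for every $c$. Together with $\Gamma\le K/2$, this gives $\Gamma\le\frac12\sqrt{K/p_c}$. The next posterior satisfies $p_c'\le3p_c$, so
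\[
\Delta(\pi)^2=\Gamma g(\pi)\le\Gamma\sum_c\frac{\E_t(p'_c-p_c)^2}{p_c}\le8\sqrt K\sum_c\Big(\sqrt{p_c}-\E_t\sqrt{p'_c}\Big).
\]
In expectation, the right side telescopes to at most $8K$. Apply Cauchy--Schwarz.
\end{proof}
Thus an agent that minimizes the Shannon information ratio may also control the Tsallis ratio.

\section{Accounting for Temporal Variation: Log-Concave Priors}

\begin{theorem}\label{t:lc}
If the means are independent with log-concave densities on $[0,1]$, then
\[
\Reg(T,\IDS)\lesssim\sqrt{KT}+K\log\log(3K).
\]
\end{theorem}

By \eqref{e:std}, rounds with $\Gamma\lesssim K/\log K$ contribute $O(\sqrt{KT})$. The next result shows that in every other round the optimal mean is nearly known.

\begin{proposition}\label{t:slow}
In the setting of Theorem~\ref{t:lc}, there is an absolute constant $\lambda_0$ such that, whenever $\lambda:=\Gamma\log(K)/K\ge\lambda_0$ and $\theta\in[\ell-\delta/2,\ell-\delta/4]$,
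\[
\Pr_t(X\ge\theta)\lesssim\lambda^{-14/13},\qquad \Pr_t(|X-\theta|\le4\delta)\ge\tfrac18,
\]
and $\Gamma\,\Pr_t(A_*=a,X<\theta)^2\lesssim p_a$ for every $a$.
\end{proposition}

The proof of the theorem uses Tsallis entropy on the event $\{X<\theta\}$ and Shannon entropy on its unlikely complement. Both results are proved in Appendix~\ref{a:lc}.

\section{Beta-Bernoulli Bandits}\label{s:beta}

\begin{theorem}\label{t:beta}
Let the means be i.i.d.\ $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$. For all $K,T\ge2$,
\[
\Reg(T,\IDS)\;\asymp\;\inf_\pi\Reg(T,\pi)\;\asymp\;\min\Big\{T^{\frac{\beta}{\beta+1}},\ \frac{K\log T}{\log K}+\log^2T\Big\}.
\]
The infimum is over all policies, including those that know $T$.
\end{theorem}

For the uniform prior used in \cite{dvx}, the regret is $O(\sqrt T)$ however many arms there are. In contrast, Thompson sampling has regret $\gtrsim\min\{T,K\}$ (Appendix~\ref{a:lower}), which at $T=K$ is larger by a factor of order $\sqrt K$.

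The upper bound has two ingredients. Call an arm \emph{fresh} until its first pull and \emph{opened} afterwards. First, IDS finishes testing one arm before it opens another.

\begin{proposition}\label{t:persist}
There is a constant $C_0$ with the following property. Suppose at least $K/2$ arms are fresh, $\ell\ge C_0K^{-1/\beta}$, and some opened arm has never failed. Then IDS gives probability zero to every fresh arm.
\end{proposition}

Second, IDS pays little for each arm it opens. Call a round \emph{early} if $\delta>10^{-6}\ell$ and \emph{late} otherwise; the two kinds may alternate. Let $M_\tau$ be the number of arms opened before time $\tau$, and let $\Lambda=\log(KT)$.

\begin{proposition}\label{t:cost}
For any stopping time $\tau\le T$, the expected regret of IDS in early rounds before $\tau$ is $\lesssim\E M_\tau$. In late rounds before $\tau$ it is
\[
\lesssim\frac{\Lambda}{\log K}\,\E M_\tau+K^{0.9}\Lambda+\Lambda^2 .
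\]
\end{proposition}

Appendix~\ref{a:upper} proves these propositions and the upper bound. Appendix~\ref{a:lower} proves the lower bound.

\section{Conclusion}

In Beta-Bernoulli bandits, replacing Shannon entropy can gain at most a constant factor. For independent log-concave priors, Shannon-IDS matches the order of the Tsallis guarantee once $T\ge K(\log\log K)^2$. Two questions remain.
\begin{enumerate}
\item How large is the best constant in Theorem~\ref{t:beta}? The experiments in \cite{rvr18} suggest that it is small.
\item Does Theorem~\ref{t:beta} have an analogue for Gaussian rewards? Proposition~\ref{t:persist} relies on runs of successes, so a new argument would be needed.
\end{enumerate}

\appendix
\section*{Overview of the Appendix}

Appendix~\ref{a:kkt} proves Lemma~\ref{t:kkt}, and Appendix~\ref{a:lc} treats log-concave priors. Appendices~\ref{a:upper} and~\ref{a:lower} prove Theorem~\ref{t:beta} and can be read without Appendix~\ref{a:lc}.

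\section*{Notations}

Put
\[
v_a=\E_t[x_a\mid A_*=a],\qquad z_a=\ell_a-v_a,\qquad y_{ac}=\E_t[x_a\mid A_*=c]-\ell_a .
\]
Terms conditioned on null events are omitted. For independent arms, $z_a\ge0$ and $y_{ac}\ge0$ for $c\ne a$. Also,
\begin{equation}\label{e:id}
\sum_{c\ne a}p_cy_{ac}=p_az_a,\qquad \sum_ap_av_a=L,\qquad \sum_ap_az_a=\sum_ap_a\Delta_a .
\end{equation}
With $D(u,v)=u\log(u/v)-u+v$, we use the standard inequalities
\begin{equation}\label{e:kl}
\frac{(u-v)^2}{2\max\{u,v\}}\le D(u,v)\le\kl(u,v)\le\frac{(u-v)^2}{v(1-v)} .
\end{equation}

In both theorems the posteriors are independent and log-concave. A log-concave variable has log-concave distribution and survival functions, and falls on each side of its mean with probability at least $1/e$ \cite{lv}. Write $S_a(u)=\Pr_t(x_a>u)$, $S_{-a}=\prod_{c\ne a}S_c$ and $S=\prod_cS_c$. These functions are log-concave.

\section{Proof of Lemma~\ref{t:kkt}}\label{a:kkt}

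Write $\Delta=\Delta(\pi)$ and $g=g(\pi)$. Both are positive, by \eqref{e:std}. The derivative of $2\log\Delta-\log g$ in the direction of the point mass at $a$ is nonnegative, so
\begin{equation}\label{e:kkt}
\frac{g_a}{\Delta_a}\le\frac g\Delta\Big(2-\frac{\Delta}{\Delta_a}\Big).
\end{equation}
Summing with weights $\pi(a)\Delta_a$ gives an equality. Hence \eqref{e:kkt} is an equality on the support of $\pi$.

Taking $a=b$ gives $\Delta\le2\delta$. Rearranging gives $\Gamma g_a\le\Delta(2\Delta_a-\Delta)$, and (i) follows. The right side of \eqref{e:kkt} increases with $\Delta_a$, which gives (ii).

For (iii), let $w\Delta$ be the sum over exploratory arms. By \eqref{e:kkt}, $\rho/2\le g/\Delta\le w\rho+(1-w)\rho/4$. Thus $w\ge1/3$. \qed

\section{Proofs for Log-Concave Priors}\label{a:lc}

Call a round \emph{slow} if $\lambda\ge\lambda_0$. In a slow round $\Gamma\ge\lambda_0$ and $\log K\ge2\lambda_0$, so we may assume that $\Gamma$ and $K$ exceed any fixed constant.

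\begin{lemma}\label{t:cov}
If $\delta>0$, $\theta\le\ell-\delta/4$ and $S_{-a}(\ell_a)\le2/3$, then
\[
p_az_a\gtrsim\E_t[\ell_a-x_a;\ A_*=a,\ X<\theta].
\]
The condition on $S_{-a}$ holds for every $a\ne b$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E_t(\ell_a-X_{-a})_+\le\Delta_a$. Markov's inequality then gives, for every arm,
\begin{equation}\label{e:markov}
S_{-a}(\ell_a-4\Delta_a)\ge3/4 .
\end{equation}
By log-concavity, $S_{-a}(\ell_a-\Delta_a/4)\ge(9/8)^{1/16}S_{-a}(\ell_a)$. Since $\theta\le\ell_a-\Delta_a/4$, we get $S_{-a}(x)-S_{-a}(\ell_a)\gtrsim S_{-a}(x)$ for $x<\theta$. Now
\[
p_az_a=\E_t\big[(\ell_a-x_a)\big(S_{-a}(x_a)-S_{-a}(\ell_a)\big)\big],
\]
and the integrand is nonnegative. Restrict it to $\{x_a<\theta\}$.

For $a\ne b$, we have $S_{-a}(\ell_a)\le S_b(\ell)\le1-1/e$.
\end{proof}

\subsection{Proof of Proposition~\ref{t:slow}}

Pinsker's inequality gives $g_a\ge2p_az_a^2$. By Lemma~\ref{t:kkt}(i), $(p_az_a)^2\le2\delta p_a\Delta_a/\Gamma$. Cauchy--Schwarz and \eqref{e:id} give first $\sum_ap_a\Delta_a\le2K\delta/\Gamma$, and then, for any set $J$ of arms,
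\begin{equation}\label{e:sets}
\sum_{a\in J}p_az_a\le2\sqrt{|J|K}\,\delta/\Gamma .
\end{equation}

Put $\theta_1=\ell-3\delta/4$ and $w=S(\theta_1)$. We claim that $w\lesssim1/\lambda$. As $\lambda\le\log K$, we may assume $w\ge1/K$. Splitting $\delta=\E_t(\ell-X)$ according to $A_*$ gives
\[
\delta\le p_bz_b+\tfrac34\delta+\sum_{a\ne b}\E_t(\theta_1-x_a)_+ .
\]
Since $p_bz_b\le\sqrt{g_b/2}\le\delta/\sqrt{2\Gamma}\le\delta/8$, the sum is at least $\delta/8$.

For $a\ne b$, Lemma~\ref{t:cov} gives
\[
\E_t(\theta_1-x_a)_+\le\E_t[\ell_a-x_a;\ x_a<\theta_1]\lesssim p_az_a/w .
\]
Let $q_a=\Pr_t(x_a<\theta_1)$ and $J=\{a:q_a>K^{-1/2}\}$. Since $w\le\exp(-\sum_aq_a)$, we have $|J|\le\sqrt K\log K$. The distribution function of $x_a$ is log-concave and is at least $1/e$ at $\ell_a$. For $a\notin J\cup\{b\}$, integrating it below $\theta_1$ therefore gives the stronger bound
\[
\E_t(\theta_1-x_a)_+\le\frac{q_a(\ell_a-\theta_1)}{\log(1/(eq_a))}\lesssim\frac{p_az_a}{w\log K}.
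\]
Summing with \eqref{e:sets},
\[
\delta\lesssim\frac{\delta}{w\Gamma}\Big(\frac K{\log K}+K^{3/4}\sqrt{\log K}\Big),
\]
which proves the claim. Choose $\lambda_0$ so that $w\le1/8$.

By \eqref{e:markov}, $S(\ell-4\delta)\ge3/(4e)>1/4$. Hence $\Pr_t(\ell-4\delta<X\le\theta_1)\ge1/8$, which gives the second assertion. Since $\theta_1=\frac{13}{14}(\ell-\delta/2)+\frac1{14}(\ell-4\delta)$, log-concavity gives $S(\ell-\delta/2)\le2w^{14/13}$. This gives the first.

Finally, $S_{-b}(\ell)\le ew\le2/3$, so Lemma~\ref{t:cov} applies to every arm. It gives $p_az_a\gtrsim\Delta_a\Pr_t(A_*=a,X<\theta)$. Combine this with $2\Gamma p_az_a^2\le\Gamma g_a\le\Delta_a^2$. \qed

\subsection{Comparing Information Gains}

For a fixed $\theta$, split $p_c=h_c+k_c$, where $h_c=\Pr_t(A_*=c,X<\theta)$. Let primes denote values after a pull of arm $a$, and define
\[
G_a=\sum_c\Big(\sqrt{h_c}-\E_t\sqrt{h'_c}\Big)=\sum_c\frac{\E_t(\sqrt{h'_c}-\sqrt{h_c})^2}{2\sqrt{h_c}},\qquad
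\widetilde G_a=\sum_c\E_tD(k'_c,k_c).
\]

\begin{lemma}\label{t:gain}
Under the conditions of Proposition~\ref{t:slow}, every arm satisfies
\[
\Gamma g_a\lesssim\big(1+\sqrt{\delta\log\log K}\big)\sqrt K\,G_a+\Gamma\widetilde G_a .
\]
\end{lemma}
\begin{proof}
Let $B(y,p)=|y|\log(1+|y|/p)$. Then $B(y,p)\asymp D(p+y,p)$ for $y\ge-p$. Also, $B$ decreases in $p$, and $B(y+y',p)\le4B(y,p)+4B(y',p)$. Therefore
\[
g_a=\sum_c\E_tD(p'_c,p_c)\lesssim\sum_c\E_tB(h'_c-h_c,p_c)+\widetilde G_a .
\]
By Proposition~\ref{t:slow}, $\Gamma/p_c\lesssim\min\{K/h_c,1/h_c^2\}\le\sqrt K\,h_c^{-3/2}$. Since $B(y,p)\le y^2/p$, the terms with $h'_c\le4h_c$ contribute $\lesssim\sqrt K\,G_a$ to the bound on $\Gamma g_a$.

For $c\ne a$, the event $\{A_*=c,X<\theta\}$ conditions $x_a$ only to exceed a value below its mean. Hence $h'_c\le eh_c$. After a failure, $h'_a\le h_a$.

The only remaining term is $c=a$ after a success. Write $h=h_a$, $u=\E_t[\mu_a\mid A_*=a,X<\theta]$ and $R=h'_a/h=u/(1-\ell_a)$, and suppose $R>4$. Then $G_a\ge u\sqrt h/8$, and this term contributes at most $Khu\log R$. We also know that $\Gamma g_a\le4\delta\Delta_a\le16\delta u$, because $u\ge\ell_a-\theta\ge\Delta_a/4$. So it suffices to bound
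\[
\Xi=u\min\{Kh\log R,\,16\delta\}.
\]
If $Kh\log^2R\le1$, then $\Xi\le u\sqrt{Kh}$. Otherwise, note that Markov's inequality and log-concavity give $\Pr_t(\mu_a>s\,\E_t\mu_a)\le2^{-s/2}$ for $s\ge2$. Thus $R\lesssim\log(e/h)\le\log(eK\log^2R)$, so $R\lesssim\log K$. Bounding the minimum by the geometric mean gives $\Xi\lesssim u\sqrt{Kh\,\delta\log\log K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lc}}

By \eqref{e:std} and Cauchy--Schwarz, rounds that are not slow contribute at most $\sqrt{\lambda_0KT}$. By Lemma~\ref{t:kkt}(i), rounds with $\delta\le\sqrt{K/T}$ contribute at most $2\sqrt{KT}$.

Fix $\varepsilon=2^{-i}$ and consider the slow rounds with $\delta\in(\varepsilon/2,\varepsilon]$. Assign each to the smallest $\theta\in(\varepsilon/8)\mathbb Z$ in $[\ell-\delta/2,\ell-\delta/4]$. Let $\sigma_\theta$ be the first round assigned to $\theta$. By Proposition~\ref{t:slow},
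\begin{equation}\label{e:grid}
\sum_\theta\Pr(\sigma_\theta<\infty)\le8\sum_\theta\Pr(|X-\theta|\le4\varepsilon)\lesssim1 .
\end{equation}

Condition on the history at $\sigma_\theta$. The later gains $G_{A_t}$ are nonnegative, and their expected sum is at most $\sum_c\sqrt{h_c}\le\sqrt K$.

Next take the first round assigned to $\theta$ with $\lambda\in[2^j,2^{j+1})$. In that round $\sum_ck_c\lesssim2^{-14j/13}$ and $2^j\le\log K$. The expected sum of $\widetilde G_{A_t}$ from then on is at most
\[
\sum_ck_c\log(1/k_c)\lesssim2^{-14j/13}\log K .
\]
So the terms $\Gamma\widetilde G_{A_t}$ of rounds assigned to $\theta$ have expected sum $\lesssim K\sum_{j\ge0}2^{-j/13}\lesssim K$.

By Lemma~\ref{t:gain} and \eqref{e:grid}, the expected sum of $\Delta(\pi)^2=\Gamma g(\pi)$ at scale $\varepsilon$ is $\lesssim K(1+\sqrt{\varepsilon\log\log K})$. Since $\Delta(\pi)>\varepsilon/2$, the regret at this scale is
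\[
\lesssim K/\varepsilon+K\sqrt{(\log\log K)/\varepsilon}.
\]
Sum over dyadic $\varepsilon\ge\sqrt{K/T}$ and apply the AM--GM inequality. \qed

\section{Proof of the Upper Bound in Theorem~\ref{t:beta}}\label{a:upper}

Let $F$ and $\varphi$ be the prior distribution function and density of $x_a$. On $[0,1]$ we have $F(u)\asymp u^\beta$ and $\varphi(u)\lesssim u^{\beta-1}$. On $(0,1/2]$ we have $\varphi(u)\asymp u^{\beta-1}$.

Let $f_a$ be the number of failures of arm $a$, and let $N_a$ be its number of pulls plus $\alpha+\beta$. The posterior of $x_a$ is $\mathrm{Beta}(N_a\ell_a,N_a(1-\ell_a))$, where $N_a\ell_a=\beta+f_a$. We regard each arm's reward sequence as drawn in advance.

\subsection{Posterior Estimates}

Part (i) below is a conditional-mean form of a classical Beta tail bound \cite{dum}.

\begin{lemma}\label{t:post}
\begin{enumerate}
\item If $\Pr_t(E)=q>0$ and $w=\E_t[x_a\mid E]$, then $N_a\kl(\ell_a,w)\le\log(1/q)$.
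\item $N_ag_a\le1$ and $N_ag_a\lesssim p_a\log^2(eK/p_a)$.
\item $N_ay_{ac}\le N_cz_c$ for $c\ne a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The representation of a Beta variable by two Gamma variables gives, for $u,v>0$,
\[
\E_t\big(ux_a+v(1-x_a)\big)^{-N_a}=u^{-N_a\ell_a}v^{-N_a(1-\ell_a)} .
\]
Take $u=\ell_a/w$ and $v=(1-\ell_a)/(1-w)$. The right side is $e^{-N_a\kl(\ell_a,w)}$. The left side is at least $q$, by Jensen's inequality on $E$.

(ii) Put $s^2=\ell_a(1-\ell_a)/N_a$, which bounds the posterior variance. By \eqref{e:kl},
\[
N_ag_a\le s^{-2}\sum_cp_cy_{ac}^2\le1 .
\]
Part (i), \eqref{e:kl} and the symmetry $\kl(u,v)=\kl(1-u,1-v)$ give $y_{ac}^2\le(4s^2+2|y_{ac}|/N_a)\log(1/p_c)$. As $1/N_a\le\sqrt2\,s$, it follows that $|y_{ac}|\lesssim s\log(e/p_c)$.

The terms with $p_c<p_a/K$ therefore contribute $\lesssim s^2p_a\log^2(eK/p_a)$ to $\sum_cp_cy_{ac}^2$. So do the other terms, since $\sum_cp_c|y_{ac}|=2p_az_a\lesssim sp_a\log(e/p_a)$.

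(iii) The posterior density $\varphi_a$ satisfies $(x(1-x)\varphi_a)'=N_a(\ell_a-x)\varphi_a$. Integration by parts gives
\[
N_ap_cy_{ac}=\int_0^1x(1-x)\varphi_a(x)\varphi_c(x)\prod_{i\ne a,c}S_i(x)\,dx .
\]
The integral is symmetric in $a$ and $c$, so it equals $N_cp_ay_{ca}$. By \eqref{e:id}, this is at most $N_cp_cz_c$.
\end{proof}

The next lemma is a small-loss bound on the price of information, in the spirit of \cite{bs}.

\begin{lemma}\label{t:price}
Let $\bar\Delta=\sum_cp_c\min\{\Delta_c,\ell\}$. Every exploratory arm satisfies
\[
\Delta_a\delta\le\Delta_a\bar\Delta\le192K\ell g_a .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\delta\le\ell$. Let $J=\{c:z_c\ge\Delta_c/2\}$. By \eqref{e:kl}, $p_cz_c^2/(2\ell_c)\le g_c\le\rho\Delta_c$. For $c\in J$ this gives $p_cz_c\le4\rho\ell_c\le4\rho(\ell+2z_c)$, and hence $p_c\min\{z_c,\ell\}\le12\rho\ell$.

For $c\notin J$ we have $v_c-L>\Delta_c/2$. By \eqref{e:id},
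\[
\sum_{c\notin J}p_c\Delta_c\le2\sum_{c\in J}p_c(L-v_c)\le2\sum_{c\in J}p_c\min\{z_c,\ell\}.
\]
Thus $\bar\Delta\le4\sum_{c\in J}p_c\min\{z_c,\ell\}\le48K\ell\rho$. Finally, $\rho\le4g_a/\Delta_a$.
\end{proof}

Although $A_*$ has entropy $\log K$, only a bounded amount of it can be learned from arms that have already failed.

\begin{lemma}\label{t:tail}
For any policy, stopping time $\tau\le T$ and integer $j\ge1$,
\[
\sqrt j\;\E\sum_{t<\tau}\ind\{f_{A_t}\ge j\}\,g_{A_t}\lesssim\Pr(A_*\text{ is opened before }\tau)\le\frac{4\,\E M_\tau}K .
\]
\end{lemma}
\begin{proof}
While at least $K/2$ arms are fresh, each has $p_a\le2/K$ by symmetry. Any other opening requires $M_\tau>K/2$, which has probability at most $2\E M_\tau/K$. This proves the second inequality.

For the first, consider one arm with failure probability $x\sim F$, and let $n$ be the time of its $j$th failure. Let $I_j(u)$ be the conditional entropy of $\ind\{x<u\}$ given its first $n$ rewards. We claim that
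\begin{equation}\label{e:Ij}
I_j(u)\lesssim F(u)/\sqrt j .
\end{equation}
Let $\xi$ be $x$ times a sum of $n$ independent standard exponentials. Given $x$, it has the $\mathrm{Gamma}(j,1)$ law, and $\E[\xi\mid x,n]=nx$. Put $k=2\beta\sqrt j$. For $r\in\{k,-\sqrt j/2\}$, Jensen's inequality and Stirling's formula give
\[
\E[(nx/j)^r\mid x]\le\E(\xi/j)^r\lesssim1 .
\]
Now $I_j(u)$ is at most the expected logarithmic loss of the forecast that gives odds $(nu/j)^k$ to $\{x<u\}$. This loss is at most $(nu/j)^k$ if $x>u$, and at most $4\beta(nu/j)^{-\sqrt j/2}$ if $x<u$. Hence
\[
I_j(u)\lesssim\int_u^1(u/x)^kx^{\beta-1}dx+\int_0^u(x/u)^{\sqrt j/2}x^{\beta-1}dx\lesssim u^\beta/\sqrt j,
\]
proving \eqref{e:Ij}.

The arm $A_*$ is determined by $(x_c)_{c\ne a}$ and $\ind\{x_a<X_{-a}\}$. By independence and data processing, $g_a$ is at most the information that the next reward of $a$ gives about this indicator, conditionally on $X_{-a}$.

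Let $E_a$ be the event that $a$ is opened before $\tau$. The pair $(E_a,X_{-a})$ is independent of the mean and rewards of arm $a$. Extend the sum to all rewards of $a$ after its $j$th failure and apply the chain rule. Arm $a$ then contributes at most
\[
\E[I_j(X_{-a});E_a]\lesssim j^{-1/2}\,\E[F(X_{-a});E_a]=j^{-1/2}\,\Pr(E_a,\,A_*=a).
\]
Sum over $a$.
\end{proof}

\begin{lemma}\label{t:ties}
For $\kappa\ge2$, let $W_\kappa=\sum_a\ind\{X<x_a\le\kappa X\}\min\{T,\,x_a/(x_a-X)\}$. Then
\[
\E\big[(1-X)^{-4/5}(1+W_\kappa)\big]\lesssim\kappa^\beta+\log T .
\]
\end{lemma}
\begin{proof}
First, $\E(1-X)^{-4/5}\le\E(1-x_1)^{-4/5}\lesssim1$. Next,
\[
\int_u^{\kappa u}\varphi(x)\min\{T,x/(x-u)\}\,dx\lesssim F(u)(\kappa^\beta+\log T).
\]
It remains to bound $K(K-1)\int(1-u)^{-4/5}F(u)(1-F(u))^{K-2}\,dF(u)$. Without the factor $(1-u)^{-4/5}$ this equals $1$, which handles $u\le1/2$. The range $u>1/2$ contributes $\lesssim K^2(1-F(1/2))^{K-2}\lesssim1$.
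\end{proof}

\subsection{Proof of Proposition~\ref{t:cost}}

By Lemma~\ref{t:kkt}(iii), it suffices to bound the expected sum of $\Delta_a$ over pulls of exploratory arms $a$. We call this sum their \emph{cost}. Since $\Delta_a\le\ell_a$, and $\ell_a$ is the probability that the pull fails,
\begin{equation}\label{e:fail}
\E\sum_{t<\tau}\ind\{f_{A_t}<j\}\,\Delta_{A_t}\le j\,\E M_\tau\qquad(j=1,2,\dots).
\end{equation}

In an early round, Lemma~\ref{t:price} gives $\Delta_a\lesssim Kg_a$. Using \eqref{e:fail} and Lemma~\ref{t:tail}, both with $j=1$, bounds the cost of early rounds by $O(\E M_\tau)$.

Now consider late rounds. Those with $\delta\le1/T$ have total regret at most $2$, so assume $\delta>1/T$. Let $a$ be exploratory and put $r=\Delta_a/\delta\in[1,T]$. We claim that, if $N_a\Delta_a^2\ge\ell$, then
\begin{equation}\label{e:opt}
N_a\kl(\ell_a,v_a)\lesssim\Lambda,\qquad N_a\frac{(v_a-\ell)_+^2}{v_a}\lesssim\frac{\log^2(Kr)}r .
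\end{equation}
Indeed, Lemmas~\ref{t:post}(ii) and~\ref{t:price} give $p_a\log^2(eK/p_a)\gtrsim1/(Kr)$. Hence $\log(eK/p_a)\lesssim\log(Kr)$, and Lemma~\ref{t:post}(i) gives the first bound. Since $\E_t[x_b\mid A_*=a]\ge v_a$, we have $g_b\ge p_a(v_a-\ell)_+^2/(2v_a)$. As $a$ is exploratory, $g_a\ge rg_b/4$. Lemma~\ref{t:post}(ii) now gives the second bound.

Let $\kappa=e^4K^{1/(2\beta)}$ and $\Theta=C_1(\Lambda+K^{0.4})$, where $C_1$ is a large constant. Assign each pull to the first of the following cases that applies.

\paragraph{Case 1: $\ell_a\ge\kappa\ell$.}
Here $\Delta_a\ge\ell_a/2$, $r\ge\kappa/2$ and $N_a\Delta_a^2\ge\ell_a/4\ge\ell$. If $v_a\le\ell_a/\sqrt\kappa$, the first bound in \eqref{e:opt} gives $N_a\ell_a(\log\sqrt\kappa-1)\lesssim\Lambda$. Otherwise $v_a\ge2\ell$, and the second gives $N_a\ell_a\lesssim\sqrt\kappa\log^2(Kr)/r\lesssim1$.

Either way $f_a\lesssim\Lambda/\log K$. By \eqref{e:fail}, the cost is $\lesssim(\Lambda/\log K)\,\E M_\tau$.

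\paragraph{Case 2: $N_a\Delta_a^2>\Theta\ell_a$.}
If $r\ge2$, then $\Delta_a\le2(\ell_a-\ell)\le2z_a+2(v_a-\ell)_+$. By \eqref{e:opt}, this would give $N_a\Delta_a^2\lesssim(\Lambda+\log^2K)\ell_a$, which is impossible for large $C_1$. So $r<2$, and Lemma~\ref{t:price} gives
\[
\Delta_a\lesssim K\ell_ag_a/\Delta_a\le K^{0.8}\sqrt{N_a\ell_a}\;g_a .
\]
Also $\beta+f_a=N_a\ell_a>\Theta$, so $f_a\ge1$. Apply Lemma~\ref{t:tail} to each range $j\le f_a<2j$ with $j=1,2,4,\dots$ up to $T$. The cost is $\lesssim K^{0.8}\Lambda$.

\medskip
The last two cases use the following observation. Suppose $\Delta_a\lesssim\psi_a(N_a)$ on an event of posterior probability at least $0.04$, where $\psi_a(N)\ge0$ is a function of $N$ and the true means. Then $\Delta_a\lesssim\E_t\psi_a(N_a)$. Each arm is pulled at most once at each value of $N_a$. Hence the cost is $\lesssim\E\sum_a\sum_N\psi_a(N)$, with $N$ ranging over its $T$ possible values.

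\paragraph{Case 3: $p_a\le0.95$.}
Let $\eta=10^{-3}$. Lemma~\ref{t:post}(i) gives $\Pr_t(x_c<\eta\ell_c)\le e\eta$ for every $c$. Combine this with Markov's inequality and $\delta\le\eta^2\ell$. With posterior probability at least $0.04$, all of the following hold:
\[
0<x_a-X\le\Delta_a/\eta,\qquad \eta\ell_a\le x_a\le\ell_a/\eta,\qquad x_b\ge\eta\ell,\qquad x_b-X\le\eta\ell/2 .
\]
Cases 1 and 2 do not apply, so for a suitable constant $C$ we may take
\[
\psi_a(N)=\sqrt{\Theta x_a/N}\;\ind\big\{X<x_a\le C\kappa X,\ N(x_a-X)^2\le C\Theta x_a\big\}.
\]
Then $\sum_{a,N}\psi_a(N)\lesssim\Theta W_{C\kappa}$. By Lemma~\ref{t:ties}, the cost is $\lesssim\Theta(\sqrt K+\Lambda)\lesssim K^{0.9}\Lambda+\Lambda^2$.

\paragraph{Case 4: $p_a>0.95$.}
If another arm had $\ell_c\le\ell_a$, then $p_a\le1-e^{-2}$. So $a=b$ is the unique greedy arm. Put $N=N_b$, $q=1-p_b$ and $d=\min\{\ell,\ \min_{c\ne b}(\ell_c-\ell)\}>0$. For every $c\ne b$, we claim that
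\begin{equation}\label{e:ybc}
Ny_{bc}\lesssim(\ell/d)\log(1/p_c).
\end{equation}
Since $x_c\le x_b$ on $\{A_*=c\}$, we have $y_{bc}+z_c\ge\ell_c-\ell$. If $y_{bc}\ge(\ell_c-\ell)/2$, Lemma~\ref{t:post}(i) gives $Ny_{bc}\le2(1+\ell/y_{bc})\log(1/p_c)$. If instead $z_c\ge(\ell_c-\ell)/2$, parts (iii) and (i) give $Ny_{bc}\le N_cz_c\le2(\ell_c/z_c)\log(1/p_c)$. Both imply \eqref{e:ybc}.

By \eqref{e:id} and Cauchy--Schwarz, $p_bz_b^2\le\sum_{c\ne b}p_cy_{bc}^2$. Also,
\[
\sum_{c\ne b}p_c\log^2(1/p_c)\lesssim q\log^2(K/q)\lesssim q^{3/4}\log^2K .
\]
Since $\bar\Delta\ge\max\{\delta,qd\}$, Lemma~\ref{t:price}, \eqref{e:kl} and \eqref{e:ybc} give
\[
\delta^{5/4}(qd)^{3/4}\lesssim K\ell g_b\lesssim\frac{K\log^2K}{1-\ell}\cdot\frac{\ell^2q^{3/4}}{d^2N^2}.
\]
We also have $\delta^2\lesssim K\ell g_b\le K\ell/N$. Together these yield
\begin{equation}\label{e:greedy}
\delta\lesssim K^{0.9}(1-\ell)^{-4/5}\sqrt{\ell/N}\,\min\Big\{1,\Big(\frac{\ell}{Nd^2}\Big)^{1.1}\Big\}.
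\end{equation}

Let $c\ne b$ minimize $\ell_c$. With posterior probability at least $e^{-2}-0.051>0.04$, we have $A_*=b$, $\ell\le x_b\le1000\ell$ and $x_c\le\ell_c$. Let $Y$ be the gap between the two best means. On this event $\ell\le X$ and $d\gtrsim\min\{X,Y\}$.

We may therefore take $\psi_a(N)$ to be $\ind\{a=A_*\}$ times the right side of \eqref{e:greedy}, with $\ell$ replaced by $X$ and $d$ by $\min\{X,Y\}$. Summing over $a$ and $N$ gives
\[
\lesssim K^{0.9}(1-X)^{-4/5}\min\{T,\max\{1,X/Y\}\}\le K^{0.9}(1-X)^{-4/5}(1+W_2).
\]
By Lemma~\ref{t:ties}, the cost is $\lesssim K^{0.9}\Lambda$. \qed

\subsection{Proof of Proposition~\ref{t:persist}}

Let arm $a$ have $s\ge1$ successes and no failures, and let arm $c$ be fresh. Put $m=1-\ell_c=\alpha/(\alpha+\beta)$. Below, $o(1)$ tends to zero uniformly as $C_0\to\infty$. Note that $K\ge C_0^\beta$.

Suppose $k\ge K/2$ arms are fresh. Given $A_*=a$, or given $A_*=c$, the density of $X$ is proportional to $\varphi(1-F)^{k-1}$ times a nonincreasing function. In both cases, $X$ is stochastically smaller than the minimum of $k$ prior draws. The same holds without conditioning on $A_*$. Hence
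\[
v_a,\ v_c,\ L\lesssim K^{-1/\beta}\le\ell/C_0,\qquad \E_t[F(x_c)\mid A_*=c]\le2/K .
\]

The posterior density of $x_a$ is at least $\varphi(x)(1-x)^s/m$, and $S_c\ge S_a$. Comparing the integrals that define $p_a$ and $p_c$ gives $p_a\ge p_c(1-sv_c)/m$. Here $sv_c=o(1)$, because $s\le\beta/\ell$. Therefore
\[
\frac{g_a}{\Delta_a}\ge p_a\frac{D(v_a,\ell_a)}{\ell_a}\ge(1-o(1))\frac{p_c}m .
\]

For the fresh arm, $\E_t[x_c\mid x_c>u]-\ell_c\le\min\{1,F(u)/(1-F(u))\}\le2F(u)$. By Jensen's inequality,
\[
\sum_{i\ne c}p_iy_{ci}^2\le4\,\E_tF(X_{-c})^2=8\,\E_t[F(x_c);A_*=c]\le16p_c/K .
\]
Also $\kl(v_c,\ell_c)\le\log(1/m)$ and $\Delta_c=1-m-o(1)$. Thus
\[
\frac{g_c}{\Delta_c}\le(1+o(1))\,p_c\,\frac{\log(1/m)}{1-m}.
\]
Since $m\log(1/m)<1-m$, we get $g_a/\Delta_a>g_c/\Delta_c$ for large $C_0$. As $\Delta_a<\Delta_c$, Lemma~\ref{t:kkt}(ii) completes the proof. \qed

\subsection{Completing the Proof}

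Let $\varepsilon=T^{-1/(\beta+1)}$ and $n=\varepsilon T=\varepsilon^{-\beta}$. Let $C_2$ be a large constant. Since $u/\log(eu)$ increases for $u\ge1$, the rate in the theorem is $\asymp n$ when $K\ge C_2n$, and $\asymp K\log T/\log K+\log^2T$ otherwise.

If $K<C_2n$, then $\Lambda\asymp\log T$. Apply Proposition~\ref{t:cost} with $\tau=T$ and $M_\tau\le K$.

If $K\ge C_2n$, then $\varepsilon\ge(C_2/K)^{1/\beta}$ and $T\le K^2$. Let $\tau$ be the first time at which $\ell\le\varepsilon$, capped at $T$. As a minimum of martingales, $\ell$ is a supermartingale. Since $\Delta(\pi)\le2\ell$, the regret from $\tau$ onwards is at most $2\varepsilon T=2n$.

An arm begins with $\lceil\beta/\varepsilon\rceil$ successes with probability at least $c_1/n$, for a constant $c_1>0$. Suppose such an arm is among the first $i\le K/2$ opened. Then time $\tau$ arrives before the arm can fail, so Proposition~\ref{t:persist} prevents any further opening before $\tau$. Hence
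\[
\Pr(M_\tau>i)\le e^{-c_1i/n}\qquad\text{for integers } i\le K/2 .
\]
It follows that $\E M_\tau\lesssim n$, and early rounds cost $O(n)$.

If $n\ge K^{0.95}$, Proposition~\ref{t:cost} also bounds the late rounds by $O(n)$. Otherwise, note that $L\le\varepsilon/2$ while at least $K/2$ arms are fresh. A late round before $\tau$ therefore requires $M_\tau>K/2$. Such rounds cost at most $K^2\exp(-c_1\lfloor K/2\rfloor/K^{0.95})\lesssim1$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{t:beta}}\label{a:lower}

We adapt the arguments of \cite{berry} and \cite{lai}, keeping the constants uniform in $K$. Fix any policy.

\subsection{Short Horizons}

Let $n=\min\{\lceil T^{\beta/(\beta+1)}\rceil,\lfloor K/2\rfloor\}$ and $u=n^{-1/\beta}/4$. By exchangeability, assume that arms are opened in the order $1,2,\dots$. The event
\[
E=\Big\{\min_{a\le n}x_a>2u,\ \min_{n<a\le2n}x_a\le u\Big\}
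\]
has probability at least a constant $c_2>0$.

Each of the first $n$ openings has posterior expected regret at least $\E x_1-\E\min\{x_1,x_2\}\gtrsim1$. So if $\Pr(M_T\ge n)\ge c_2/2$, the regret is $\gtrsim n$. Otherwise $\Pr(E,M_T<n)\ge c_2/2$, and the regret is $\gtrsim Tu\gtrsim n$. This proves the lower bound for $T\le(2K)^8$.

For Thompson sampling, $\Pr(A_t\text{ is fresh})=\Pr(A_*\text{ is fresh at time }t)\ge1-4t/K$, by Lemma~\ref{t:tail}. Summing over $t\le K/8$ shows that its regret is $\gtrsim\min\{T,K\}$.

\subsection{Long Horizons}

Let $T>(2K)^8$, and let $n_a$ be the total number of pulls of arm $a$. Then
\[
2\,\Reg(T,\pi)\ge\sum_a\E\big[n_a(x_a-X_{-a})_++(T-n_a)(X_{-a}-x_a)_+\big].
\]
Fix $a$ and condition on the other means. With probability $\gtrsim1$, the value $u=X_{-a}$ lies in $[K^{-1/\beta}/16,\,K^{-1/\beta}/8]$. Assume that it does.

For $x'<u<x$, let $U$ be the expectation of $n_a$ when $x_a=x$, and let $U'$ be the expectation of $T-n_a$ when $x_a=x'$. The two laws $P,Q$ of the history have relative entropy $U\kl(x,x')$. The Bretagnolle--Huber inequality gives $P(E)+Q(E^c)\ge\frac12e^{-U\kl(x,x')}$ for every event $E$ \cite[Theorem 14.2 and Lemma 15.1]{book}. Taking $E=\{n_a\ge T/2\}$ shows that
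\begin{equation}\label{e:bh}
U\ge\frac{\log T}{4\,\kl(x,x')}\qquad\text{or}\qquad U+U'\ge\frac{T^{3/4}}4 .
\end{equation}

First pair $x\in[1/4,1/2]$ with $x'=ux$. Then $\kl(x,x')\lesssim\log K$ and $u^{\beta+1}\gtrsim T^{-1/4}$. By \eqref{e:bh}, arm $a$ contributes
\[
\gtrsim\int_{1/4}^{1/2}\big(U+u^{\beta+1}U'\big)\,dx\gtrsim\frac{\log T}{\log K}.
\]

Next pair $x=u(1+s)$ with $x'=u(1-s)$, for $s\in[T^{-1/4},1/2]$. Then $\kl(x,x')\lesssim us^2$ and $\log T/(us^2)\lesssim T^{3/4}$. By \eqref{e:bh}, arm $a$ contributes
\[
\gtrsim u^{\beta+1}\int_{T^{-1/4}}^{1/2}s\,(U+U')\,ds\gtrsim u^\beta\log^2T\gtrsim\frac{\log^2T}K .
\]
Average the two bounds and sum over the $K$ arms. \qed

\end{document}
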